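\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\TL}{\mathrm{TeamLTL}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\bor}{\varovee}
\newcommand{\Bor}{\mathop{\vcenter{\hbox{\Large$\varovee$}}}}
\newcommand{\bneg}{\mathord{\sim}}
\newcommand{\op}{\mathord{\circ}}
\newcommand{\sem}[1]{\lVert #1\rVert}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Traces}{\mathrm{Traces}}
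\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\TOWER}{\mathrm{TOWER(poly)}}
\newcommand{\AEXP}{\mathrm{ATIME}\text{-}\mathrm{ALT(exp,poly)}}
\renewcommand{\phi}{\varphi}

\title{Normal Forms and Complexity for Fragments of\\
Asynchronous TeamLTL: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontinen, Sandstr\"om and Virtema proved that, under set semantics, model
checking and satisfiability are $\PSPACE$-complete for asynchronous $\TL$ with
the Boolean disjunction, and lie in $\TOWER$ for the left-downward closed
fragment of the extension by the Boolean negation. We give a short proof of all
parts of their complexity theorem and of the two normal forms behind it. In
these fragments the five connectives of $\LTL$ obey one common semantic rule.
Each normal form then follows by an induction with a single non-trivial case,
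and no closure property has to be proved in advance. We quote only the
complexity of classical $\LTL$ and the hardness of propositional team logic. An
example shows that the second normal form fails if the Boolean negation is
allowed on the left of an until.
\end{abstract}

\section{Introduction}

A formula of linear temporal logic ($\LTL$) describes one execution of a
system, and the system is deemed correct when all its executions fit the
description~\cite{Pnueli}. Many requirements, notably in information flow
security, instead compare executions with each other. Such
\emph{hyperproperties}~\cite{CS} can be specified by quantifying over traces,
as in HyperLTL~\cite{HyperLTL}, or by evaluating formulae on collections of
traces, called \emph{teams}. The second route leads to the logic $\TL$ of Krebs
et al.~\cite{KMVZ}. In its synchronous version the traces share a clock, and in
its asynchronous version each trace advances on its own.

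Extensions of the synchronous logic quickly become undecidable. L\"uck showed
that the Boolean negation $\bneg$ makes its decision problems equivalent to
third-order arithmetic~\cite{Luck20}. Virtema et al.\ obtained undecidable
model checking from the Boolean disjunction $\bor$ and inclusion
atoms~\cite{VHFKY}. In contrast, Kontinen, Sandstr\"om and Virtema~\cite{KSV}
found decidable logics by giving the asynchronous version a set-based, or
\emph{lax}, semantics. By their main theorem, model checking and satisfiability
are $\PSPACE$-complete for lax $\TL(\bor)$, and also for its left-flat fragment
under the older multiset, or \emph{strict}, semantics. For the left-downward
closed fragment of lax $\TL(\bneg,\bor)$, the two problems are in $\TOWER$ and
are hard for $\PSPACE$ and $\AEXP$, respectively.

Their upper bounds rest on a disjunctive normal form and a quasi-flat normal
form, which were later used to compare these logics with
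HyperLTL~\cite{KSV24}. The proof, which is the only one we know of, first
establishes several closure properties and then rewrites formulae connective by
connective. Up to and including the normal forms, it takes seven structural
inductions.

\medskip\noindent\textbf{Our contribution.}
We reprove the complexity theorem (Theorem~\ref{thm:main}) and both normal
forms, with the same bounds, using two inductions in place of the seven. The
starting point is that each connective of $\LTL$ offers a trace a list of
\emph{moves}, where a move hands a set of traces to each argument. In the
fragments concerned, this one list describes the classical, the lax and the
strict semantics (Lemma~\ref{lem:moves}).

After that lemma the proof never returns to the individual semantic clauses.
One chain of equivalences gives the disjunctive normal form, the closure
properties, and the agreement of the lax and strict semantics on left-flat
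formulae. One identity (Lemma~\ref{lem:step}) gives the quasi-flat normal form,
and the Boolean negation needs no argument. Table~\ref{tab:compare} compares
the two proofs. Finally, Example~\ref{ex:until} shows that the quasi-flat
normal form does not extend to all formulae with $\bneg$, which answers a
question from~\cite{KSV}.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Ingredient & In \cite{KSV} & Here\\
\midrule
Flatness and closure properties & Thms.~5, 8(1): four inductions
  & Thm.~\ref{thm:res}: one induction\\
Strict $=$ lax for left-flat formulae & Thm.~8(2): one induction
  & the same induction\\
Disjunctive normal form & Thm.~10: one induction
  & the same induction\\
Quasi-flat normal form & Thm.~14: one induction, six rules
  & Thm.~\ref{thm:qf}: one induction, one rule\\
\bottomrule
\end{tabular}
\caption{The ingredients of the complexity theorem, \cite[Theorem~17]{KSV}.
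All comparisons with \cite{KSV}, and all theorem numbers, refer to its arXiv
version of April 2023.}
\label{tab:compare}
\end{table}

Several of our tools are borrowed. Resolutions come from inquisitive
logic~\cite{Ciardelli} and appear as selection functions
in~\cite{Virtema,KSV}. Testing a downward closed formula only on the largest
time shift is an idea from~\cite[Theorem~10]{KSV}. The quasi-flat form is due
to L\"uck~\cite{LuckAx,LuckFO2}, whose thesis~\cite{LuckPhD} also treats team
connectives abstractly, through choices made by the members of a team.
Describing a team by the types it realises is standard in modal team
logic~\cite{HLSV,KMSV}. The formula $\nabla$ that we use for this purpose
occurs in~\cite{KMSV} and is a form of the cover modality~\cite{JW,Moss}. What
we add is the description of the connectives by set-valued moves, which covers
$\G$ and $\U$, and the two uniform arguments built on it.

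\section{Preliminaries}

Let $\AP$ be a set of atomic propositions. Formulae of $\LTL$ are built from
the literals $p$ and $\neg p$, for $p\in\AP$, with the five
\emph{$\LTL$-connectives} $\wedge,\vee,\X,\G,\U$. We put
$\top:=p\vee\neg p$, $\bot:=p\wedge\neg p$ and $\F\alpha:=\top\U\alpha$.
Adding the binary connective $\bor$ gives $\TL(\bor)$, and further adding the
unary connective $\bneg$ gives $\TL(\bneg,\bor)$.

A \emph{trace} is a sequence $t=t[0]t[1]\cdots\in(2^{\AP})^\omega$, and $t^n$
denotes its suffix $t[n]t[n+1]\cdots$. For an $\LTL$-formula $\alpha$, let
$\sem{\alpha}$ be the set of traces that satisfy $\alpha$ classically. Thus
$t\in\sem{\X\alpha}$ iff $t^1\in\sem{\alpha}$; $t\in\sem{\G\alpha}$ iff
$t^n\in\sem{\alpha}$ for all $n$; and $t\in\sem{\alpha\U\beta}$ iff there is an
$m$ with $t^m\in\sem{\beta}$ and $t^n\in\sem{\alpha}$ for all $n<m$. We write
$\alpha^d$ for the negation normal form of $\neg\alpha$. It is computable in
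time $2^{O(|\alpha|)}$, using $(\G\alpha)^d=\F\alpha^d$ and
$(\alpha\U\beta)^d=\G\beta^d\vee(\beta^d\U(\alpha^d\wedge\beta^d))$.

The next three definitions are those of~\cite{KSV}. A \emph{team} is a set $T$
of traces. A \emph{shift} of $T$ is a function $f$ that assigns a non-empty set
$f(t)\subseteq\N$ to each $t\in T$. We put
\[
T[f]:=\{t^n\mid t\in T,\ n\in f(t)\},\qquad
T_f:=\{t\in T\mid f(t)\neq\{0\}\}.
\]
For a shift $g$ of $T_f$, we write $g<f$ if every $t\in T_f$ satisfies
$\min g(t)\le\min f(t)$ and, when $f(t)$ is finite, $\sup g(t)<\max f(t)$.

\begin{definition}[Lax semantics]\label{def:lax}
For a team $T$ and a literal $\ell$:
\[
\begin{array}{lcl}
T\models\ell &\Leftrightarrow& T\subseteq\sem{\ell},\\
T\models\phi\wedge\psi &\Leftrightarrow& T\models\phi\text{ and }T\models\psi,\\
T\models\phi\vee\psi &\Leftrightarrow& T_1\models\phi\text{ and }T_2\models\psi
   \text{ for some }T_1,T_2\text{ with }T_1\cup T_2=T,\\
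T\models\X\phi &\Leftrightarrow& \{t^1\mid t\in T\}\models\phi,\\
T\models\G\phi &\Leftrightarrow& T[f]\models\phi\text{ for every shift $f$ of $T$},\\
T\models\phi\U\psi &\Leftrightarrow& \text{for some shift $f$ of $T$, }
   T[f]\models\psi\text{ and,}\\
 && \text{unless $T_f=\emptyset$, }T_f[g]\models\phi\text{ for every }g<f,\\
T\models\phi\bor\psi &\Leftrightarrow& T\models\phi\text{ or }T\models\psi,\\
T\models\bneg\phi &\Leftrightarrow& T\not\models\phi.
\end{array}
\]
We write $\phi\equiv\psi$ if the two formulae hold in the same teams.
\end{definition}

\begin{definition}[Strict semantics]
A \emph{multiteam} is a multiset $T$ of traces, and $\supp(T)$ is its
underlying set. The relation $\models^s$ is given by the same clauses, read for
multisets, with two changes. The union in the clause for $\vee$ is disjoint.
Shifts assign a single number to each copy of a trace, so $g<f$ means that
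$g(t)<f(t)$ whenever $f(t)\ne0$.
\end{definition}

Unless we say otherwise, the semantics is lax.

\begin{definition}
We call $\psi$ the \emph{guard} of $\G\psi$ and of $\psi\U\theta$. A
$\TL(\bor)$-formula is \emph{left-flat} if all guards occurring in it are
$\LTL$-formulae. A $\TL(\bneg,\bor)$-formula is \emph{left-downward closed} if
all guards occurring in it are $\TL(\bor)$-formulae.
\end{definition}

Finally, a formula is \emph{hereditary} if it holds in the empty team, and in
every subteam of a team in which it holds.

\section{Team Semantics by Moves}

From now on $\op$ stands for any $\LTL$-connective, $r\in\{1,2\}$ is its arity,
and $i$ ranges over $1,\dots,r$. We write $\op(\bar\psi)$ for $\op$ applied to
$\psi_1,\dots,\psi_r$.

\begin{definition}\label{def:moves}
The \emph{moves} of a trace $t$ for $\op$ are the following tuples
$M=(M_1,\dots,M_r)$ of teams.
\[
\begin{array}{c@{\qquad}l}
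\toprule
\wedge & (\{t\},\{t\})\\
\vee & (\{t\},\emptyset)\text{ and }(\emptyset,\{t\})\\
\X & (\{t^1\})\\
\G & (\{t^n\mid n\in\N\})\\
\U & (\{t^n\mid n<m\},\{t^m\})\text{ for each }m\in\N\\
\bottomrule
\end{array}
\]
In a \emph{play} on a team $T$, every $t\in T$ chooses a non-empty set of its
moves. The \emph{outcome} is $(T_1,\dots,T_r)$, where $T_i$ is the union of the
$i$th components of all chosen moves. In a \emph{strict play} on a multiteam,
every copy of a trace chooses exactly one move, and the outcome is formed by
disjoint union.
\end{definition}

\begin{lemma}\label{lem:moves}
The following hold for every $\LTL$-connective $\op$.
\begin{enumerate}
\item[(a)] For $\LTL$-formulae $\alpha_i$, we have $t\in\sem{\op(\bar\alpha)}$
iff $t$ has a move $M$ with $M_i\subseteq\sem{\alpha_i}$ for all~$i$.
\item[(b)] Suppose that the guard of $\op(\bar\psi)$, if there is one, is
hereditary. Then $T\models\op(\bar\psi)$ iff some play on $T$ has an outcome
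with $T_i\models\psi_i$ for all $i$.
\item[(c)] The equivalence in (b) also holds for multiteams, $\models^s$ and
strict plays, provided that the guard, if there is one, is an $\LTL$-formula
$\alpha$ that holds in exactly the multiteams $S$ with
$\supp(S)\subseteq\sem{\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) restates the classical semantics. For $\wedge$, $\vee$ and $\X$, parts
(b) and (c) restate the team semantics. This leaves $\G$ and $\U$.

(b) For $\G$, the only outcome is $T_1=T[f]$, where $f$ is constantly $\N$. It
contains $T[g]$ for every shift $g$, so the claim follows from heredity.

For $\U$, the plays are given by the shifts $f$, with $t$ choosing the moves
numbered by $m\in f(t)$. The outcome is $T_1=T_f[h]$ and $T_2=T[f]$, where
$h(t):=\{n\mid n<m\text{ for some }m\in f(t)\}$. If $T_f=\emptyset$, then
$T_1=\emptyset$ satisfies $\psi_1$. Otherwise, note that $h<f$, and that every
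$g<f$ has $g(t)\subseteq h(t)$ for all $t\in T_f$. By heredity,
$T_1\models\psi_1$ iff $T_f[g]\models\psi_1$ for all $g<f$.

(c) For $\U$, the strict plays are given by the strict shifts $f$, and
$T_2=T[f]$. For both $\G$ and $\U$, the multiteams on which the semantics tests
the guard together contain exactly the traces in $\supp(T_1)$. By assumption,
they all satisfy the guard iff $T_1$ does.
\end{proof}

\section{Normal Form Theorems}

\subsection{The Boolean disjunction}

A \emph{resolution} of a $\TL(\bor)$-formula $\phi$ is an $\LTL$-formula
obtained by selecting one side of each occurrence of $\bor$ and discarding the
other. So the set $R(\phi)$ of resolutions satisfies
\[
R(\ell)=\{\ell\},\qquad R(\phi\bor\psi)=R(\phi)\cup R(\psi),\qquad
R(\op(\bar\psi))=\{\op(\bar\alpha)\mid\alpha_i\in R(\psi_i)\text{ for all }i\}.
\]

\begin{theorem}\label{thm:res}
Let $\phi\in\TL(\bor)$.
\begin{enumerate}
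\item For every team $T$, $T\models\phi$ iff $T\subseteq\sem{\alpha}$ for some
$\alpha\in R(\phi)$.
\item If $\phi$ is left-flat, then for every multiteam $T$, $T\models^s\phi$ iff
$\supp(T)\subseteq\sem{\alpha}$ for some $\alpha\in R(\phi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use induction on $\phi$. Literals and $\bor$ are immediate, so let
$\phi=\op(\bar\psi)$. The induction hypothesis shows that each $\psi_i$ is
hereditary, so Lemma~\ref{lem:moves}(b) applies. With $\bar\alpha$ ranging over
$R(\psi_1)\times\dots\times R(\psi_r)$, we get
\begin{align*}
T\models\phi
&\iff\text{some play on $T$ has $T_i\models\psi_i$ for all $i$}\\
&\iff\text{for some $\bar\alpha$, some play on $T$ has
      $T_i\subseteq\sem{\alpha_i}$ for all $i$}\\
&\iff\text{for some $\bar\alpha$, every $t\in T$ has a move $M$ with
      $M_i\subseteq\sem{\alpha_i}$ for all $i$}\\
&\iff\text{for some $\bar\alpha$, $T\subseteq\sem{\op(\bar\alpha)}$.}
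\end{align*}
The last three steps use the induction hypothesis, the definition of an
outcome, and Lemma~\ref{lem:moves}(a).

If $\phi$ is left-flat, then a guard is its own only resolution, so the
induction hypothesis supplies the assumption of Lemma~\ref{lem:moves}(c). The
same chain, read with strict plays and supports, proves the second claim.
\end{proof}

Since an $\LTL$-formula is its own only resolution, we can read off the
following.

\begin{corollary}\label{cor:dnf}
An $\LTL$-formula $\alpha$ holds in a team $T$ iff $T\subseteq\sem{\alpha}$.
Every $\phi\in\TL(\bor)$ is hereditary, and
$\phi\equiv\Bor_{\alpha\in R(\phi)}\alpha$. If $\bor$ occurs $k$ times in
$\phi$, this disjunction has at most $2^k$ members, each of length at most
$|\phi|$.
\end{corollary}

\subsection{The Boolean negation}

For an $\LTL$-formula $\beta$, let $\exists\beta:=\bneg\beta^d$. By
Corollary~\ref{cor:dnf}, it says that some trace of the team lies in
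$\sem{\beta}$.

\begin{definition}
A \emph{quasi-flat} formula is a finite $\bor$-disjunction of formulae
$\alpha\wedge\exists\beta_1\wedge\dots\wedge\exists\beta_k$, where $k\geq 0$ and
$\alpha,\beta_1,\dots,\beta_k\in\LTL$. More generally, a \emph{Boolean
combination} is any formula built from $\LTL$-formulae with $\wedge$, $\bor$
and $\bneg$.
\end{definition}

We read an empty $\vee$-disjunction as $\bot$, and an empty $\bor$-disjunction
as $\bot\wedge\exists\bot$. For a finite set $\Phi$ of $\LTL$-formulae, put
\[
\nabla\Phi:=\Bigl(\bigvee\Phi\Bigr)\wedge\bigwedge_{\beta\in\Phi}\exists\beta .
\]
Thus $T\models\nabla\Phi$ iff every trace of $T$ satisfies some member of
$\Phi$ and every member of $\Phi$ is satisfied by some trace of $T$.

Let $\psi$ be a Boolean combination with maximal $\LTL$-subformulae
$\eta_1,\dots,\eta_k$. A \emph{type} of $\psi$ is a classically satisfiable
conjunction $\delta_1\wedge\dots\wedge\delta_k$ with
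$\delta_j\in\{\eta_j,\eta_j^d\}$. Every trace satisfies exactly one type, and we
write $\tp(T)$ for the set of types of the traces in $T$. Every set of types is
$\tp(T)$ for some finite team $T$.

By Corollary~\ref{cor:dnf}, $T\models\eta_j$ iff all types in $\tp(T)$ have
$\delta_j=\eta_j$. So the truth value of $\psi$ in $T$ can be computed from
$\tp(T)$. We say that $\psi$ \emph{accepts} a set $A$ of types if it holds in
the teams with $\tp(T)=A$. Passing to subteams shows that a hereditary $\psi$
accepts all subsets of an accepted set. Since $T\models\nabla A$ iff
$\tp(T)=A$, every Boolean combination has the quasi-flat form
\begin{equation}\label{eq:qf}
\psi\;\equiv\Bor_{\psi\text{ accepts }A}\nabla A .
\end{equation}

It remains to apply an $\LTL$-connective $\op$ to Boolean combinations
$\psi_1,\dots,\psi_r$. Let $\tp_i$ refer to the types of $\psi_i$. A
\emph{pattern} is a tuple $P=(P_1,\dots,P_r)$ in which $P_i$ is a set of types
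of $\psi_i$ and the sizes are as in Definition~\ref{def:moves}. That is, the
component at a guard is arbitrary and all other components are singletons,
except that for $\vee$ one component is a singleton and the other is empty.
Every move $M$ yields the pattern $(\tp_1(M_1),\dots,\tp_r(M_r))$.

To a pattern $P$ we attach the $\LTL$-formula
\[
\gamma_P:=\op\Bigl(\bigvee P_1,\dots,\bigvee P_r\Bigr).
\]
A set $\Pi$ of patterns is \emph{good} if each $\psi_i$ accepts
$\Pi_i:=\bigcup_{P\in\Pi}P_i$.

\begin{lemma}\label{lem:step}
Let $\psi_1,\dots,\psi_r$ be Boolean combinations, and suppose that the guard
of $\op(\bar\psi)$, if there is one, is hereditary. Then
\[
\op(\bar\psi)\;\equiv\Bor_{\Pi\text{ good}}\nabla\{\gamma_P\mid P\in\Pi\}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moves}(a),
\begin{equation}\label{eq:gamma}
t\in\sem{\gamma_P}\iff
t\text{ has a move $M$ with $\tp_i(M_i)\subseteq P_i$ for all $i$.}
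\end{equation}
Outside the guard these inclusions must be equalities. Indeed, summed over
those $i$, both sides have the same size: two for $\wedge$, zero for $\G$, and
one otherwise.

Suppose that $T\models\op(\bar\psi)$. By Lemma~\ref{lem:moves}(b), some play on
$T$ has $T_i\models\psi_i$ for all $i$. Let $\Pi$ be the set of patterns of the
chosen moves. Then $\Pi_i=\tp_i(T_i)$, so $\Pi$ is good. By \eqref{eq:gamma}, a
trace that chooses a move with pattern $P$ satisfies $\gamma_P$. Hence
$T\models\nabla\{\gamma_P\mid P\in\Pi\}$.

Conversely, suppose that $T\models\nabla\{\gamma_P\mid P\in\Pi\}$ for a good
$\Pi$. For each pair $(t,P)\in T\times\Pi$ with $t\in\sem{\gamma_P}$, let $t$
choose a move as in \eqref{eq:gamma}. Every $t\in T$ occurs in such a pair, so
this is a play, and its outcome has $\tp_i(T_i)\subseteq\Pi_i$. Every $P\in\Pi$
occurs in such a pair, so $\tp_i(T_i)=\Pi_i$ outside the guard. As the guard is
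hereditary, $\psi_i$ accepts $\tp_i(T_i)$ for all $i$.
Lemma~\ref{lem:moves}(b) now gives $T\models\op(\bar\psi)$.
\end{proof}

Let $\exp_0(n):=n$ and $\exp_{k+1}(n):=2^{\exp_k(n)}$.

\begin{theorem}\label{thm:qf}
From a left-downward closed $\phi\in\TL(\bneg,\bor)$, one can compute an
equivalent quasi-flat formula in time $\exp_{O(|\phi|)}(1)$.
\end{theorem}

\begin{proof}
We turn the subformulae of $\phi$ into equivalent Boolean combinations, from
the inside out. For literals, $\bor$ and $\bneg$ there is nothing to do. For an
$\LTL$-connective we use Lemma~\ref{lem:step}. This is allowed because a guard
is equivalent to a $\TL(\bor)$-formula, and so is hereditary by
Corollary~\ref{cor:dnf}. At the end we apply \eqref{eq:qf}.

Consider one step, applied to a formula of length $n$. Each argument has at
most $2^n$ candidate types, of length $2^{O(n)}$. Classical satisfiability is
in $\PSPACE$~\cite{SC}, so the types can be listed in time $\exp_2(O(n))$.
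There are at most $\exp_2(O(n))$ patterns. Trying all sets of patterns, or all
sets of types, therefore completes the step in time $\exp_3(O(n))$, which also
bounds the length of the result. There are at most $|\phi|+1$ steps.
\end{proof}

The restriction on the guards of $\G$ is inessential, because
$\G\psi\equiv\bneg(\top\U\bneg\psi)$. The restriction on the guards of $\U$
cannot be dropped, as the next example shows. The example is not needed for the
complexity theorem.

\begin{example}\label{ex:until}
Let $\phi:=(\exists p)\U(\neg p\wedge\exists q\wedge\exists\neg q)$, and let
$t_n:=\{p\}\{q\}\,\emptyset^n\,\{q\}^\omega$ for $n\ge1$.

No team $\{t_n\}$ satisfies $\phi$. A witnessing set $f(t_n)$ would have to
omit $0$ and have at least two elements. Then $g(t_n):=\{1\}$ satisfies $g<f$
and falsifies the guard. On the other hand, $\{t_m,t_n\}\models\phi$ for
$m\neq n$. Take $f(t_m):=\{1\}$ and $f(t_n):=\{2\}$. Every $g<f$ has
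$g(t_m)=\{0\}$, so the guard holds.

A quasi-flat formula has finitely many types, so two of the traces, say $t_m$
and $t_n$, share a type. The formula then cannot separate $\{t_n\}$ from
$\{t_m,t_n\}$. Hence $\phi$ has no quasi-flat equivalent.

The same computation applies to two traces that agree with $t_1$ on $p$ and $q$
and differ in a third proposition. So $\phi$ is also an exception to the
locality property stated in \cite[Proposition~4]{KSV}, which we do not use.
\end{example}

\section{Computational Properties}

A \emph{Kripke structure} $K$ is a finite directed graph without dead ends,
with an initial vertex and with vertices labelled by subsets of $\AP$. The team
$\Traces(K)$ consists of the label sequences of the infinite paths from the
initial vertex. \emph{Model checking} asks whether $\Traces(K)$ satisfies
$\phi$, given $K$ and $\phi$. \emph{Satisfiability} asks whether some non-empty
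team (under strict semantics, multiteam) satisfies $\phi$.

The class $\TOWER$ is deterministic time $\exp_{n^{O(1)}}(1)$, and $\AEXP$ is
alternating exponential time with polynomially many alternations. We rely on
two published results, both of which are also used in~\cite{KSV}.
\begin{itemize}
\item For $\alpha\in\LTL$, deciding $\sem{\alpha}\neq\emptyset$ and deciding
$\Traces(K)\subseteq\sem{\alpha}$ are $\PSPACE$-complete~\cite{SC}. Hardness
needs only the temporal operators $\X$, $\F$ and $\G$, so it is unaffected by
our use of negation normal form.
\item The formulae of propositional team logic $\mathrm{PL}(\bneg)$ are built
from literals with $\wedge$, $\vee$ and $\bneg$, and are evaluated on sets of
assignments by the clauses of Definition~\ref{def:lax}. Deciding whether such a
formula holds in some non-empty set of assignments is $\AEXP$-hard~\cite{HKVV}.
\end{itemize}

\begin{theorem}[{\cite[Theorem~17]{KSV}}]\label{thm:main}
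\leavevmode
\begin{enumerate}
\item For $\TL(\bor)$ under lax semantics, model checking and satisfiability
are $\PSPACE$-complete.
\item The same holds for left-flat $\TL(\bor)$ under strict semantics.
\item For left-downward closed $\TL(\bneg,\bor)$ under lax semantics, model
checking is $\PSPACE$-hard and belongs to $\TOWER$.
\item For the logic in 3, satisfiability is $\AEXP$-hard and belongs to
$\TOWER$.
\end{enumerate}
The claims on satisfiability also hold if teams are required to be countable.
\end{theorem}

\begin{proof}
\emph{Upper bounds in 1 and 2.} By Theorem~\ref{thm:res}, $\Traces(K)$ satisfies
$\phi$ iff $\Traces(K)\subseteq\sem{\alpha}$ for some resolution $\alpha$.
Likewise, $\phi$ is satisfiable iff $\sem{\alpha}\ne\emptyset$ for some
resolution $\alpha$, and then a singleton team satisfies it. We try the
resolutions one at a time, reusing polynomial space.

\emph{Upper bounds in 3 and 4.} Compute a quasi-flat $\psi\equiv\phi$ by
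Theorem~\ref{thm:qf}. For model checking, test
$\Traces(K)\subseteq\sem{\eta}$ for each maximal $\LTL$-subformula $\eta$ of
$\psi$, and evaluate the Boolean combination. For satisfiability, test whether
$\psi$ accepts a non-empty set of types; if it does, a finite team satisfies
it. Either test adds a constant number of exponentials to the running time.

\emph{Lower bounds.} Each of the fragments contains $\LTL$. By
Theorem~\ref{thm:res}, the two problems for $\LTL$-formulae are the classical
ones, which gives $\PSPACE$-hardness.

A formula of $\mathrm{PL}(\bneg)$ has no guards, so it is left-downward closed.
It holds in $T$ iff it holds in the set of assignments $\{t[0]\mid t\in T\}$.
This is an immediate induction, in which the covers for $\vee$ are transferred
by taking images and preimages under $t\mapsto t[0]$. Every non-empty set of
assignments arises from a non-empty team, so the hardness claim in 4 follows
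from~\cite{HKVV}.
\end{proof}

\section{Conclusion}

We derived the complexity theorem of~\cite{KSV} and its two normal forms from
one table of moves. Once Lemma~\ref{lem:moves} is available, the only further
feature of the table that matters is the size of its entries: an argument that
can receive several traces from one move is a guard, and guards are hereditary.
Two questions are not settled by this argument.
\begin{itemize}
\item Are the $\TOWER$ bounds of Theorem~\ref{thm:main} tight? For model
checking this was asked in~\cite{KSV}.
\item What is the complexity of lax $\TL(\bneg,\bor)$ with unrestricted guards?
By Example~\ref{ex:until}, a decision procedure cannot work by translation into
equivalent quasi-flat formulae.
\end{itemize}

\end{document}
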